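# Recursive Difference-of-Squares Relaxations of Bounded Quadratically Constrained Programs Converge to the Optimum over Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitchell, Pang and Yu relax a bilinear term by writing it as a difference of squares and replacing one square by a secant. We determine the best bound that this device can give for a quadratically constrained quadratic program with bounded variables. The cut may be applied recursively, to arbitrary linear combinations of original and auxiliary variables, with differently bracketed products kept as separate variables. The limiting bound is exactly the optimal value obtained when the variables are allowed to be self-adjoint operators or $3\times3$ Hermitian matrices of octonions. The main step is to show that, in an ordered commutative algebra with an order unit as identity, nonnegativity of squares and the secant inequality force the Jordan identity. For quadratic programs over centrally symmetric polytopes, the limit is the basic semidefinite bound. Adding McCormick inequalities on the original variables makes the limit exact for 0–1 problems, but not for continuous problems in general.

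**Keywords:** quadratically constrained quadratic programs; secant inequalities; successive convex relaxation; Jordan algebras.

## 1 Introduction

This paper concerns lower bounds for the problem

$$\begin{array}{ll}\min_x & q_0(x)\\ \text{subject to} & q_i(x)\ge 0\qquad i=1,\dots,p,\end{array}\tag{1}$$

where $x\in\mathbb R^n$ and each $q_i$ is a polynomial of degree at most two. We assume throughout that the constraints include finite upper and lower bounds on every variable. An equation is treated as two inequalities.

Mitchell, Pang and Yu [15] replace $x_jx_k$ by a variable $\sigma_{jk}$ and use bounds $L\le x_j-\alpha x_k\le U$ to obtain the convex constraint

$$(x_j+\alpha x_k)^2\le 4\alpha\sigma_{jk}+(L+U)(x_j-\alpha x_k)-LU.\tag{2}$$

They compute $L$ and $U$ by optimizing over a relaxation already in hand. They also use secants of longer linear combinations, found by diagonalization. The relaxation is again a problem in bounded variables, so the construction can be applied to it in turn, with the $\sigma_{jk}$ now among the factors. We ask what bound is reached if this is continued indefinitely.

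Limits are known for several other procedures. Kojima and Tunçel [12] showed that repeatedly multiplying arbitrary pairs of valid linear inequalities yields the convex hull of the feasible region. Constraint (2) only multiplies an inequality by a parallel one facing the other way. Saxena et al. [19] used such secant inequalities to generate disjunctive cuts. Müller et al. [16] strengthened the inequalities of McCormick [14] using two-dimensional projections, and Göß et al. [6] studied the envelopes of one product over a polygon. The hierarchy of Lasserre [13] converges to the optimal value over the reals. Helton and McCullough [8] and Pironio et al. [17] obtained analogous results over operators. These hierarchies identify lifted variables according to the laws of the intended algebra, such as associativity.

We impose only the laws needed to derive (2): the product is bilinear and commutative, and $1$ is its identity. Nevertheless, the limit has an exact algebraic description. It is the optimal value of (1) over *JB-algebras*, the possibly infinite-dimensional versions of the Jordan algebras that underlie linear, second order cone and semidefinite programming. Equivalently, the variables may be self-adjoint operators or $3\times3$ Hermitian octonion matrices. The octonions cannot be omitted from this statement.

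The proof requires a characterization of JB-algebras in which no further identity is assumed. Alfsen et al. [3] characterized them by an inequality on squares together with the Jordan identity. Iochum and Loupias [10] showed that the Jordan identity can be weakened to power associativity; see also [2]. We show that it can be dropped. We do not know of an earlier proof of this. A result in the same spirit for complex normed algebras is due to Rodríguez Palacios [18].

The recursive procedure is defined in §2, and §3 shows that it never removes a matrix solution. The Jordan identity is derived in §4 and the limit is identified in §5. We apply the result to three classes of problems in §6 and examine the effect of the McCormick inequalities in §7.

## 2 Repeating the construction

Let $\mathcal M_0=\{x_1,\dots,x_n\}$. Let $\mathcal M_{d+1}$ consist of $\mathcal M_0$ and one variable $[uw]=[wu]$ for each unordered pair $u,w\in\mathcal M_d$, with $u=w$ allowed. Thus $\mathcal M_1$ contains the variables used in [15], while $[[x_1x_1]x_2]$ and $[x_1[x_1x_2]]$ are different members of $\mathcal M_2$.

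Let $\mathcal V$ be the space of affine functions of finitely many of these variables. Define a commutative bilinear product on $\mathcal V$ by $u\circ w=[uw]$ and $1\circ f=f$. Then $f\circ g$ is the usual linearization of $fg$. We regard each $q_i$ as an element of $\mathcal V$.

A *relaxation* is obtained from the linear constraints $q_i\ge0$, $i=1,\dots,p$, by adding finitely many cuts, one at a time. To add a cut, choose $f,g\in\mathcal V$ and $\alpha\ne0$, together with bounds $L\le f-\alpha g\le U$ that are valid for the current relaxation, and impose

$$(f+\alpha g)^2\le4\alpha\,f\circ g+(L+U)(f-\alpha g)-LU.\tag{3}$$

The left side is the ordinary square of an affine function, and the right side is affine. Every relaxation is therefore a finite system of convex quadratic constraints.

Taking $g=f$ and $\alpha=\pm1$ gives

$$f^2\le f\circ f,\qquad\quad f\circ f\le(L+U)f-LU\quad\text{if } L\le f\le U\text{ is valid.}\tag{4}$$

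Hence the procedure includes both the treatment of squares and the diagonalization approach in [15]. An objective cutoff can be included among the constraints of (1).

To study McCormick inequalities at the same time, fix a set $E$ of pairs from $\mathcal V$. For $(f,g)\in E$ and signs $\varepsilon,\varepsilon'\in\{\pm1\}$, we also allow the cut

$$(\varepsilon f-\lambda)\circ(\varepsilon'g-\lambda')\ge0\tag{5}$$

whenever $\varepsilon f\ge\lambda$ and $\varepsilon'g\ge\lambda'$ are valid for the current relaxation. The case $E=\emptyset$ is the procedure that uses (3) alone.

Let $\mathcal C$ be the set of $f\in\mathcal V$ that are nonnegative on some relaxation. The *limiting bound* on $f$ is

$$v(f):=\sup\{\lambda: f-\lambda\in\mathcal C\}.$$

Some relaxation is empty if and only if $-1\in\mathcal C$, and then $v\equiv+\infty$.

**Lemma 1.** *The set $\mathcal C$ is a convex cone containing $1$, the constraints $q_1,\dots,q_p$, and every $f\circ f$. If $1\pm f\in\mathcal C$ and $1\pm g\in\mathcal C$ then $1\pm f\circ g\in\mathcal C$. For each $f\in\mathcal V$ there is a $\lambda>0$ with $\lambda\pm f\in\mathcal C$.*

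*Proof.* Two sequences of cuts can be concatenated, so the intersection of two relaxations is a relaxation. Together with (4), this gives the first statement. For the second, use (3) with $\alpha=\pm1$, $L=-2$ and $U=2$ to obtain $0\le\pm4f\circ g+4$. The last statement holds for each $x_j$ by assumption. It extends to each $\mathcal M_d$ by the second statement and scaling, and then to $\mathcal V$. □

## 3 Solutions that survive the cuts

An *order unit space* is a nonzero real vector space $A$, ordered by a convex cone $A^+$, with an element $1\in A^+$ such that

$$\|a\|:=\inf\{\lambda\ge0:-\lambda\le a\le\lambda\}$$

is a norm and $A^+$ is closed. Here we write $\lambda$ for $\lambda1$. A *state* is a linear functional $\rho$ that is nonnegative on $A^+$ and has $\rho(1)=1$. By the Hahn–Banach theorem,

$$\lambda_{\min}(a):=\max\{\lambda:a\ge\lambda\}=\min\{\rho(a):\rho\text{ is a state}\}.\tag{6}$$

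We call a complete order unit space a *secant algebra* if it has a commutative bilinear product $\circ$, with identity $1$, such that

$$-1\le a\le1\quad\Longrightarrow\quad0\le a\circ a\le1.\tag{7}$$

No form of associativity is assumed. Scaling and translating (7) gives

$$a\circ a\ge0,\qquad\quad a\circ a\le(L+U)a-LU\quad\text{if }L\le a\le U.\tag{8}$$

Writing $a\circ b$ as the difference of the squares of $(a+b)/2$ and $(a-b)/2$ shows that $\|a\circ b\|\le\|a\|\|b\|$. For each state, $\rho(a\circ b)$ is a positive semidefinite bilinear form, so

$$\rho(a\circ b)^2\le\rho(a\circ a)\,\rho(b\circ b).\tag{9}$$

Two examples will be needed, both with the product $a\circ b=\frac12(ab+ba)$ and ordered by the cone of squares. The first is the space of bounded self-adjoint operators on a nonzero Hilbert space. The second is the 27-dimensional space $H_3(\mathbb O)$ of $3\times3$ Hermitian octonion matrices.

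Given $X=(X_1,\dots,X_n)$ in a secant algebra, there is a unique linear map $f\mapsto f(X)$ on $\mathcal V$ that preserves $1$ and $\circ$ and sends $x_j$ to $X_j$. We call $X$ a *solution* if

1. $q_i(X)\ge0$ for $i=1,\dots,p$, and
2. $(a-\lambda_{\min}(a))\circ(b-\lambda_{\min}(b))\ge0$ whenever $a=\pm f(X)$ and $b=\pm g(X)$ with $(f,g)\in E$.

The solutions in $A=\mathbb R$ are the feasible points of (1).

**Proposition 1.** *If $X$ is a solution in a secant algebra, then no relaxation is empty and $v(f)\le\lambda_{\min}(f(X))$ for every $f\in\mathcal V$.*

*Proof.* Each state $\rho$ defines a point of the lifted space, at which $f\in\mathcal V$ takes the value $\rho(f(X))$. We show by induction that every relaxation contains all of these points. They satisfy the initial constraints.

Consider a new cut (3), and let $a=(f+\alpha g)(X)$ and $b=(f-\alpha g)(X)$. By the induction hypothesis $L\le\rho(b)\le U$ for all states, so $L\le b\le U$ by (6). From (8) and (9),

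$$\begin{aligned}\rho(a)^2\le\rho(a\circ a)&=4\alpha\,\rho((f\circ g)(X))+\rho(b\circ b)\\&\le4\alpha\,\rho((f\circ g)(X))+(L+U)\rho(b)-LU.\end{aligned}$$

For a cut (5), let $a=\varepsilon f(X)$ and $b=\varepsilon'g(X)$. In the same way, $\lambda\le\lambda_{\min}(a)$ and $\lambda'\le\lambda_{\min}(b)$. Hence $(a-\lambda)\circ(b-\lambda')$ is the sum of the element in condition 2 and three nonnegative terms.

The bound on $v(f)$ now follows from (6). □

## 4 Secants and the Jordan identity

Throughout this section $A$ is a secant algebra. We write $ab$ for $a\circ b$, $M_a$ for multiplication by $a$, and $[S,T]=ST-TS$ for the commutator of two linear maps.

A bounded linear map $T:A\to A$ is an *order derivation* if

$$a\ge0,\quad\rho\text{ a state},\quad\rho(a)=0\qquad\Longrightarrow\qquad\rho(Ta)=0.$$

Order derivations form a closed linear space. The notion goes back to Connes [5]. The following properties are known (see [2]), and we include a proof.

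**Lemma 2.** *A bounded linear map $T$ is an order derivation if and only if $e^{tT}A^+\subseteq A^+$ for all real $t$. The commutator of two order derivations is an order derivation. If $T$ is an order derivation with $T1=0$, then every $e^{tT}$ is an isometry.*

*Proof.* Let $T$ be an order derivation, let $|s|\,\|T\|<1$, and suppose $(I-sT)a\ge0$. Choose a state with $\rho(a)=m:=\lambda_{\min}(a)$. Then $\rho(T(a-m))=0$, so

$$0\le\rho((I-sT)a)=m\,(1-s\rho(T1)).$$

It follows that $m\ge0$. Thus $(I-sT)^{-1}$ preserves $A^+$, and so does $e^{tT}=\lim_k(I-tT/k)^{-k}$.

Conversely, suppose each $e^{tT}$ preserves $A^+$. If $a\ge0$ and $\rho(a)=0$, then $\rho(e^{tT}a)$ is minimized at $t=0$, so $\rho(Ta)=0$.

By this criterion, $e^{tS}Te^{-tS}$ is an order derivation whenever $S$ and $T$ are. Its derivative at $t=0$ is $[S,T]$.

Finally, if $T1=0$ then $e^{tT}$ and its inverse preserve both $A^+$ and $1$, so they preserve the norm. □

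A secant is exact at the ends of its interval. In the present setting this observation takes the following form.

**Lemma 3.** *Every $M_b$ is an order derivation.*

*Proof.* Let $a\ge0$ and $\rho(a)=0$. By (8), $0\le aa\le\|a\|a$, so $\rho(aa)=0$. Then $\rho(ba)=0$ by (9). □

In Euclidean space, a trilinear form that is symmetric in its first two arguments and skew in its last two must vanish. We need a version of this classical fact for an arbitrary norm.

**Lemma 4.** *Let $D:A\times A\to A$ be bounded, bilinear and symmetric. If $D(a,\cdot)$ is an order derivation and $D(a,1)=0$ for every $a$, then $D=0$.*

*Proof.* Consider the differential equation $\dot u=D(u,u)$, whose right side is Lipschitz on bounded sets. For two solutions $u$ and $z$, symmetry shows that $w=u-z$ satisfies $\dot w=D(u+z,w)$. Hence

$$w(t+h)=e^{hD(u(t)+z(t),\,\cdot\,)}w(t)+o(h).$$

The exponential is an isometry by Lemma 2. Therefore $\|w\|$ has derivative zero at every $t$, and is constant.

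Taking $z=0$ shows that solutions are bounded, so they exist for all real $t$. The time-$t$ map $\Phi_t$ is thus an isometry of $A$ onto itself that fixes $0$. By the Mazur–Ulam theorem, every such map of a real normed space is linear. Consequently

$$D(a,a)=\frac{d}{dt}\Phi_t(a)\Big|_{t=0}$$

is an odd function of $a$. It is also even, so it vanishes, and $D=0$ by symmetry. □

**Theorem 1.** *Every secant algebra satisfies the Jordan identity $a((aa)b)=(aa)(ab)$.*

*Proof.* We apply Lemma 4 twice. Fix $c,d\in A$ and let $\delta=[M_c,M_d]$. This is an order derivation by Lemmas 2 and 3, and $\delta1=cd-dc=0$. Define

$$D(a,b)=\delta(ab)-(\delta a)b-a(\delta b).$$

This map is symmetric and $D(a,1)=0$. Further, $D(a,\cdot)=[\delta,M_a]-M_{\delta a}$ is an order derivation. Lemma 4 gives

$$\delta(ab)=(\delta a)b+a(\delta b).\tag{10}$$

Next let

$$\Delta(a,b,c)=[M_a,M_{bc}]+[M_b,M_{ca}]+[M_c,M_{ab}],$$

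which is again an order derivation that annihilates $1$. We have

$$\Delta(a,b,c)d=a((bc)d)+b((ca)d)+c((ab)d)-(bc)(ad)-(ca)(bd)-(ab)(cd).$$

The sum of the last three terms is unchanged when $c$ and $d$ are exchanged. With $\delta=[M_c,M_d]$, the first three terms give

$$\Delta(a,b,c)d-\Delta(a,b,d)c=-a(\delta b)-b(\delta a)+\delta(ab),$$

which is zero by (10). For fixed $a$ and $b$, Lemma 4 therefore applies to the map $(c,d)\mapsto\Delta(a,b,c)d$. Hence $\Delta=0$. In particular $3[M_a,M_{aa}]=\Delta(a,a,a)=0$. □

An algebraic route from (10) to the Jordan identity, for semiprime rings, was given by Hentzel and Peresi [9].

## 5 The limit of the relaxations

By [3, Theorem 2.1], the secant algebras that satisfy the Jordan identity are precisely the unital JB-algebras. Theorem 1 therefore makes their structure theory available for every secant algebra. We use two facts from it. A *representation* will mean a linear map that preserves $1$ and $\circ$ and takes values in the self-adjoint operators on a Hilbert space or in $H_3(\mathbb O)$.

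**(J1)** In a unital JB-algebra, $a\ge0$ if and only if $\pi(a)\ge0$ for every representation $\pi$. This is the Gelfand–Neumark theorem of [3], which says that representations separate points, applied to the negative part of $a$. See also [7, §7.2].

**(J2)** In a unital JB-algebra, the closed subalgebra generated by $1$ and any two elements is isomorphic, as an ordered algebra, to a Jordan algebra of self-adjoint operators [7, Theorem 7.2.5].

**Theorem 2.** *For any set $E$ and every $f\in\mathcal V$,*

$$v(f)=\inf\{\lambda_{\min}(f(X)):X\text{ is a solution in a unital JB-algebra}\}.\tag{11}$$

*Some relaxation is empty if and only if there is no such solution. If $E=\emptyset$, both statements remain true when only solutions in self-adjoint operators and solutions in $H_3(\mathbb O)$ are admitted.*

*Proof.* If some relaxation is empty, then Proposition 1 shows that there is no solution, and both sides of (11) are $+\infty$. Assume that no relaxation is empty. In view of Proposition 1, it suffices for (11) to construct one solution with $\lambda_{\min}(f(X))=v(f)$ for all $f$.

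Since $-1\notin\mathcal C$, Lemma 1 shows that $v$ is finite, superadditive and positively homogeneous, with $v(0)=0$ and $v(f+\lambda)=v(f)+\lambda$. It follows that

$$\|f\|:=\max\{-v(f),-v(-f)\}$$

is a seminorm, with $\|1\|=1$ and $|v(f)-v(g)|\le\|f-g\|$. If $\|f\|<\lambda$ then $\lambda\pm f\in\mathcal C$, so Lemma 1 also gives $\|f\circ g\|\le\|f\|\|g\|$.

Let $A$ be the completion of $\mathcal V$ modulo the elements of seminorm zero. Both $v$ and $\circ$ extend continuously to $A$. Define the closed convex cone

$$A^+=\{a\in A:v(a)\ge0\}.$$

Then $-\lambda\le a\le\lambda$ holds exactly when $\lambda\ge\|a\|$. Thus $A$ is a complete order unit space, in which $\lambda_{\min}=v$.

If $f\in\mathcal V$ and $\|f\|<1$, then $f\circ f$ and $1-f\circ f$ lie in $\mathcal C$ by Lemma 1. The images of such $f$ are dense in the closed unit ball, so (7) holds. By Theorem 1, $A$ is a JB-algebra.

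Let $X_j$ be the image of $x_j$, so that $f(X)$ is the image of $f$. Since $q_i\in\mathcal C$, we have $q_i(X)\ge0$ for $i=1,\dots,p$. For $(f,g)\in E$ and $\eta>0$, the cut (5) is available with $\lambda=v(\varepsilon f)-\eta$ and $\lambda'=v(\varepsilon'g)-\eta$. Letting $\eta\to0$ gives condition 2. Hence $X$ is the required solution.

Finally, let $E=\emptyset$. Every representation $\pi$ maps $X$ to a solution $\pi X$. By (J1), at least one representation exists and

$$\lambda_{\min}(f(X))=\inf_\pi\lambda_{\min}(f(\pi X)).\qquad\square$$

The cuts thus recover some identities that were never imposed. The variables $[[x_1x_1][x_1x_1]]$ and $[x_1[x_1[x_1x_1]]]$ agree in every JB-algebra. For each $\eta>0$, finitely many cuts (3) therefore force them to be within $\eta$ of each other.

Other identities are never recovered. On the box $[-1,1]^2$ with $E=\emptyset$, take anticommuting symmetric matrices with $X_1^2=X_2^2=1$. Then $(X_1\circ X_1)\circ X_2=X_2$ and $X_1\circ(X_1\circ X_2)=0$. The two variables representing $x_1^2x_2$ can therefore differ by $1$ in every relaxation.

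## 6 Three classes of problems

We take $E=\emptyset$ in this section.

### 6.1 Centrally symmetric polytopes

**Proposition 2.** *Let $q_0=x^TQx+c^Tx$, and suppose that all the constraints, including the bounds, have the form $-1\le a_i^Tx\le1$. Then*

$$v(q_0)=\min_{x,W}\{\langle Q,W\rangle+c^Tx:\ W\succeq xx^T,\ a_i^TWa_i\le1\text{ for all }i\}.\tag{12}$$

*Proof.* Given a solution $X$ and a state $\rho$, put $x_j=\rho(X_j)$ and $W_{jk}=\rho(X_j\circ X_k)$. This point is feasible in (12) by (7) and (9), and its objective value is $\rho(q_0(X))$. By Theorem 2, $v(q_0)$ is at least the minimum.

For the converse we use a variant of Tsirelson's construction [21]. Given a feasible point of (12), choose vectors $w_j$ with $w_j^Tw_k=W_{jk}-x_jx_k$, and let

$$X_j=\begin{bmatrix}x_j&w_j^T\\ w_j&-x_jI\end{bmatrix}.$$

A matrix of this shape has operator norm equal to the length of its first column. Hence $\|\sum_ja_{ij}X_j\|^2=a_i^TWa_i\le1$, so $X$ is a solution. The top left entry of $q_0(X)$ is $\langle Q,W\rangle+c^Tx$, and it is at least $\lambda_{\min}(q_0(X))\ge v(q_0)$. □

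For these problems, variables beyond $\mathcal M_1$ contribute nothing. For example, translating (12) to the problem of minimizing $x_1x_2$ over $[0,1]^2$ gives the limiting bound $-\frac18$. The McCormick inequality $\sigma_{12}\ge0$ cannot be approached by cuts (3), at any depth.

### 6.2 A problem whose limit requires the octonions

**Example 1.** Choose a basis $e_1,\dots,e_{27}$ of $H_3(\mathbb O)$ with $\|e_j\|\le1$, in which $e_1,e_2,e_3$ are the diagonal matrix units. Write $e_j\circ e_k=\sum_lc_{jkl}e_l$ and consider

$$\begin{array}{ll}\min_x&-x_1-x_2-x_3\\ \text{subject to}&x_jx_k=\sum_lc_{jkl}x_l\qquad 1\le j\le k\le27\\ &-1\le x_j\le1\qquad\qquad\ \ j=1,\dots,27.\end{array}$$

A solution $X$ defines a Jordan homomorphism $e_j\mapsto X_j$. The algebra $H_3(\mathbb O)$ is simple [11], and it does not embed in any associative algebra with the symmetrized product [1]. Thus $X=0$ is the only solution in real numbers or in operators, and the optimal value over either is $0$.

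However, $X_j=e_j$ is a solution with $q_0(X)=-1$. In any solution $X_1+X_2+X_3$ is idempotent, and so is at most $1$. Hence $v(q_0)=-1$.

### 6.3 Parity constraints

Consider a finite system of equations $\prod_{j\in S_i}x_j=b_i$ with $b_i=\pm1$. An *operator assignment* consists of self-adjoint operators with $X_j^2=1$ that satisfy the equations, where operators appearing in a common equation commute. Slofstra [20], building on Cleve et al. [4], proved that the existence of an operator assignment is undecidable.

**Corollary 1.** *Let $E=\emptyset$. No algorithm decides, for problem (1) with rational data, whether some relaxation is empty.*

*Proof.* Given a system as above, impose $x_j^2=1$. For each pair $j,k$ in a common equation, add a variable $w$ with $w=x_jx_k$ and $w^2=1$. For operators with $X_j^2=X_k^2=1$ we have

$$(X_jX_k-X_kX_j)^2=4(X_j\circ X_k)^2-4.$$

The commutator is skew-adjoint, so the new constraints hold exactly when it vanishes. Each equation of the system can now be written as quadratic equations, using variables for its partial products.

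Add two more variables with $s^2=t^2=1$ and $st=0$, and bound all variables by $\pm1$. The resulting problem has a solution in operators exactly when the system has an operator assignment, because $s$ and $t$ can be supplied by tensoring with $2\times2$ matrices.

It has no solution in $H_3(\mathbb O)$. Otherwise $s\cos\theta+t\sin\theta$ would have square $1$, and hence three eigenvalues equal to $\pm1$, for every $\theta$. Its trace would be a continuous, odd-integer-valued function that changes sign between $\theta=0$ and $\theta=\pi$.

By Theorem 2, some relaxation is empty if and only if there is no operator assignment. □

## 7 Using the McCormick inequalities

In [15], constraint (2) is used alongside the McCormick inequalities. Theorem 2 shows that the latter help by excluding noncommuting solutions. Applied to the original variables only, they need not exclude all of them.

**Example 2.** Minimize $-\sum_{j=1}^4x_j^2$ subject to $|x_j|\le1$ and $|x_j\pm x_k|\le1$ for $j<k$. Up to translation and scaling, this is the polytope of the diamond problems in [15]. Let $E$ consist of the pairs $(x_j,x_k)$ with $j<k$.

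The optimal value is $-1$, attained at the unit coordinate vectors and their negatives. Indeed, let $t=\max_j|x_j|$. The sum of squares is at most $4t^2\le1$ if $t\le\frac12$, and at most $t^2+3(1-t)^2\le1$ otherwise.

Let $\Gamma_1,\dots,\Gamma_4$ be anticommuting Hermitian matrices with $\Gamma_j^2=1$. Let $X_j$ be the direct sum of $\Gamma_j/\sqrt2$ and the diagonal matrix that lists the $j$th coordinates of the eight optimal points above. Then $\lambda_{\min}(\pm X_j)=-1$ and $\|X_j\pm X_k\|\le1$. Condition 2 is clear on the diagonal block, and on the other block it reads

$$1\pm\Gamma_j/\sqrt2\pm\Gamma_k/\sqrt2\succeq0,$$

which holds. Thus $X$ is a solution and $v(q_0)\le-2$.

The secants of $x_j\pm x_k$ give $[x_jx_j]+[x_kx_k]\le1$, so $v(q_0)=-2$. The same is true if the cutoff $q_0\le-1$ is added, since $X$ satisfies it.

For nonnegative variables, it is enough to apply the McCormick inequalities to repeated squares as well. We first prove the operator inequality behind this.

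**Lemma 5.** *Let $a$ and $b$ be bounded self-adjoint operators, with $a\ge\mu$ for a scalar $\mu\ge0$. If $(a^m-\mu^m)\circ b\ge0$ for infinitely many positive integers $m$, then $a$ and $b$ commute.*

*Proof.* Take $\mu<s<t<t'$ with $st'<t^2$. Let $P$ and $R$ be the spectral projections of $a$ for $[\mu,s]$ and $[t,t')$. Put $h=a^m-\mu^m$ and $N=hb+bh\ge0$. By the Cauchy–Schwarz inequality,

$$\|PNR\|\le\|PNP\|^{1/2}\|RNR\|^{1/2}\le2\|b\|(st')^{m/2}.$$

On the other hand $PNR=h(PbR)+(PbR)h$. We have $h\ge t^m-\mu^m$ on the range of $R$, and $0\le h\le s^m-\mu^m$ on the range of $P$. Therefore

$$\|PNR\|\ge(t^m-s^m)\|PbR\|.$$

Letting $m\to\infty$ gives $PbR=0$.

For fixed $s$, countably many disjoint intervals $[t,t')$ of this kind cover $(s,\infty)$. Hence $Pb(1-P)=0$, so $b$ commutes with $P$. This holds for every $s>\mu$, so $b$ commutes with $a$. □

Define $x_j^{(0)}=x_j$ and $x_j^{(d+1)}=x_j^{(d)}\circ x_j^{(d)}$.

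**Proposition 3.** *The limiting bound $v(q_0)$ equals the optimal value of (1) in each of the following cases.*

1. *The constraints include $x\ge0$, and $E$ contains $(x_j^{(d)},x_k)$ for all $j<k$ and $d\ge0$.*
2. *The constraints include $x_j^2=x_j$ for all $j$, and $E$ contains $(x_j,x_k)$ for all $j<k$.*

*Proof.* Let $X$ be a solution in a JB-algebra, and put $\mu_j=\lambda_{\min}(X_j)\ge0$. In both cases condition 2 gives

$$(X_j^m-\mu_j^m)\circ(X_k-\mu_k)\ge0\qquad\text{for }j<k\text{ and }m=2^d.\tag{13}$$

In the second case this is because $X_j^m=X_j$ and $\mu_j^m=\mu_j$. Representations preserve (13). By Theorem 2 and (J1), it suffices to show that $\lambda_{\min}(q_0(Y))$ is at least the optimal value of (1) whenever $Y=\pi X$ for a representation $\pi$.

If the $Y_j$ are operators, they commute by Lemma 5. Their joint spectrum consists of feasible points of (1), and the claim follows.

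Suppose instead that the $Y_j$ lie in $H_3(\mathbb O)$, and let $e$ be a spectral idempotent of some $Y_j$. By (J2) and Lemma 5, $e\circ(e\circ Y_k)=e\circ Y_k$ for every $k$. Thus every $Y_k$ lies in the sum of the eigenspaces of $M_e$ for the eigenvalues $0$ and $1$. By the Peirce decomposition [7], this sum is a subalgebra in which $e$ is central.

The algebra generated by $1$ and the $Y_j$ is therefore generated by central idempotents, so it is isomorphic to $\mathbb R^r$ for some $r$. Each coordinate gives a feasible point of (1), and the claim follows again. □

## 8 Conclusions

For bounded problems, unlimited recursive use of the difference-of-squares cut gives exactly the optimal value over Jordan algebras. The cuts enforce the Jordan identity in the limit, and any remaining gap is witnessed by operators or by octonion matrices. McCormick inequalities remove this gap for 0–1 problems. They also remove it for problems in nonnegative variables when they are applied to repeated squares.

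The exact description relies on unlimited lifting and on cuts for arbitrary linear combinations. For a procedure confined to the variables $\sigma_{jk}$ and the squares, Proposition 1 still limits the attainable bound, but we do not claim that the limit is reached. Our proof also gives no rate of convergence. It would be useful to know how many cuts are needed to enforce the Jordan identity to a given accuracy.

## References

[1] A. A. Albert. On a certain algebra of quantum mechanics. *Annals of Mathematics*, 35:65–73, 1934.

[2] E. M. Alfsen and F. W. Shultz. *State Spaces of Operator Algebras* and *Geometry of State Spaces of Operator Algebras*. Birkhäuser, Boston, 2001 and 2003.

[3] E. M. Alfsen, F. W. Shultz, and E. Størmer. A Gelfand–Neumark theorem for Jordan algebras. *Advances in Mathematics*, 28:11–56, 1978.

[4] R. Cleve, L. Liu, and W. Slofstra. Perfect commuting-operator strategies for linear system games. *Journal of Mathematical Physics*, 58:012202, 2017.

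[5] A. Connes. Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann. *Annales de l'Institut Fourier*, 24(4):121–155, 1974.

[6] A. Göß, J. Krause, M. Kuchlbauer, and T. Kuen. On convex envelopes of bilinear terms over polygonal domains. arXiv:2610.39826, 2026.

[7] H. Hanche-Olsen and E. Størmer. *Jordan Operator Algebras*. Pitman, Boston, 1984.

[8] J. W. Helton and S. A. McCullough. A Positivstellensatz for non-commutative polynomials. *Transactions of the American Mathematical Society*, 356:3721–3737, 2004.

[9] I. R. Hentzel and L. A. Peresi. Almost Jordan rings. *Proceedings of the American Mathematical Society*, 104:343–348, 1988.

[10] B. Iochum and G. Loupias. Banach-power-associative algebras and J-B-algebras. *Annales de l'Institut Henri Poincaré, Physique Théorique*, 43:211–225, 1985.

[11] P. Jordan, J. von Neumann, and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. *Annals of Mathematics*, 35:29–64, 1934.

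[12] M. Kojima and L. Tunçel. Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM Journal on Optimization*, 10(3):750–778, 2000.

[13] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[14] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: part I — convex underestimating problems. *Mathematical Programming*, 10:147–175, 1976.

[15] J. E. Mitchell, J.-S. Pang, and B. Yu. Convex quadratic relaxations of nonconvex quadratically constrained quadratic programs. *Optimization Methods and Software*, 29(1):120–136, 2014.

[16] B. Müller, F. Serrano, and A. Gleixner. Using two-dimensional projections for stronger separation and propagation of bilinear terms. *SIAM Journal on Optimization*, 30(2):1339–1365, 2020.

[17] S. Pironio, M. Navascués, and A. Acín. Convergent relaxations of polynomial optimization problems with noncommuting variables. *SIAM Journal on Optimization*, 20(5):2157–2180, 2010.

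[18] Á. Rodríguez Palacios. Nonassociative normed algebras spanned by hermitian elements. *Proceedings of the London Mathematical Society*, 47:258–274, 1983.

[19] A. Saxena, P. Bonami, and J. Lee. Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Mathematical Programming*, 124:383–411, 2010.

[20] W. Slofstra. Tsirelson's problem and an embedding theorem for groups arising from non-local games. *Journal of the American Mathematical Society*, 33:1–56, 2020.

[21] B. S. Tsirelson. Quantum generalizations of Bell's inequality. *Letters in Mathematical Physics*, 4:93–100, 1980.
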